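\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\f{\varphi}
\def\Id{\operatorname{Id}}
\def\diam{\operatorname{diam}}
\def\vol{\operatorname{vol}}
\def\tcut{t_{\operatorname{cut}}}

\title{Maximal cut time and diameter\\ of Heisenberg 3D nil-manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long a sub-Riemannian geodesic can stay optimal on the nil-manifold $M$, the quotient of the 3D Heisenberg group by its integer subgroup.

First we consider geodesics issuing from the identity coset. Glutsyuk and Sachkov bounded their maximal cut time between approximately $0.91$ and $3.56$. We show that it is the root $\approx 1.4665$ of an explicit equation. Next we find the exact diameter of $M$, which is strictly larger, $\approx 1.5947$. Then we prove a sharp lower bound $\diam\ge c\,\vol^{1/4}$, $c\approx1.2738$, for the quotients of the 3D Heisenberg group by all lattices. Equality holds precisely for the circle bundle of Euler number $15$ over a hexagonal torus.
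\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The sub-Riemannian distance on the 3D Heisenberg group $G$ is known explicitly \cite{ABB}. On a compact quotient of $G$ the distance is a minimum over a lattice, and its largest values are harder to locate: the balls are not convex, and the quotient metric is not homogeneous. Glutsyuk and Sachkov \cite{GS} raised this problem for the quotient $M=H\backslash G$ by the integer subgroup. They introduced the supremum $\bar t$ of the cut times of the geodesics issuing from the identity coset, and proved in \cite[Sec.~9]{GS} that
$$
0.91<\bar t\le t_*\approx3.56,\qquad \diam M\le 2\bar t .
$$
We replace these bounds by exact values:
$$
\bar t=L_0\approx1.4665,\qquad \diam M=L_1\approx1.5947,
$$
where $L_0$ and $L_1$ are defined by equations \eqref{L0} and \eqref{L1} below. We also find how far the diameter can be lowered by changing the lattice. For every lattice $\Gamma\subset G$, with Popp's volume,
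$$
\diam(\Gamma\backslash G)\ge C_*^{-1/4}\vol(\Gamma\backslash G)^{1/4},\qquad C_*^{-1/4}\approx1.2738,
$$
where $C_*$ is defined in \eqref{Cstar}. Up to isometry and scaling, equality holds for exactly one quotient, and its Euler number is $15$.

The paper is organized in the following way. Section~\ref{sec:ex} treats flat 2D tori, which serve both as a model and as a tool. In Sec.~\ref{sec:Heis} we recall the description of balls and lattices in $G$, and in Sec.~\ref{sec:dist} we express the distance on a quotient in planar terms. In Sec.~\ref{sec:cut} we compute $\bar t$ (Theorem~\ref{th:cut}) and find all geodesics from the identity whose cut time is preserved by the projection to $M$. In Sec.~\ref{sec:diam} we compute the diameter of $M$ (Theorem~\ref{th:diam}). Finally, in Sec.~\ref{sec:all} we prove the bound for all lattices (Theorem~\ref{th:all}).

Among related works, Boscain and Rossi \cite{BR} described sub-Riemannian cut loci on lens spaces. Podobryaev \cite{P} found cut loci of Berger metrics on these spaces, and their diameters for $L(p;1)$. Tashiro \cite{T1,T2} proved systolic inequalities with Popp's volume for compact quotients of Heisenberg and Carnot groups. Szirmai \cite{Sz} estimated densities of lattice coverings by balls of the Riemannian Nil metric. The isodiametric problem studied in \cite{LRV} concerns subsets of $G$ and is different from ours. We know of no earlier improvement of the bounds of \cite{GS}, and of no earlier sharp inequality between diameter and volume for these quotients.

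\section{Motivating example}\label{sec:ex}

Let $\Lambda\subset\R^2$ be a lattice of covolume $\sigma$, and let $\ell$ be the length of its shortest nonzero vector. After an orthogonal transformation, $\Lambda$ has a basis
\begin{equation}\label{basis}
e_1=(\ell,0),\quad e_2=(b,h),\qquad 0\le b\le\frac\ell2,\quad h\ge\frac{\sqrt3}2\,\ell,\quad \sigma=\ell h .
\end{equation}
The angles $\theta_0,\theta_1,\theta_2$ of the triangle $0,e_1,e_2$ at these vertices are at most $\pi/2$. Let $o$ and $R$ be its circumcenter and circumradius. We have $2\,o\cdot e_i=|e_i|^2$, $e_1\cdot e_2=\sigma\cot\theta_0$ and $|e_i|^2=\sigma(\cot\theta_0+\cot\theta_i)$. For $v=me_1+ne_2$ this gives a form of Selling's classical identity:
\begin{multline}\label{selling}
|v-o|^2-R^2=\sigma\big(m(m-1)\cot\theta_1+n(n-1)\cot\theta_2\\
+(m+n)(m+n-1)\cot\theta_0\big)\ge0 .
\end{multline}
So $o$ is at distance $R$ from $\Lambda$. Every point of the triangle is within $R$ of a vertex, hence $R$ is the diameter of the torus $\R^2/\Lambda$. It is also the maximal cut time from any point of the torus. Among triangles inscribed in a circle the equilateral one has the largest area, therefore
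\begin{equation}\label{hex}
\sigma\le\frac{3\sqrt3}2R^2,
\end{equation}
with equality only for the hexagonal lattice. This is the lattice case of Kershner's covering theorem \cite{K}.

\section{Heisenberg group, its balls and its lattices}\label{sec:Heis}

\subsection{Sub-Riemannian balls}

We write $G=\R^2\times\R$ with the product
$$
(u,z)(u',z')=\Big(u+u',\ z+z'+\frac12\,u\times u'\Big),\qquad (x,y)\times(x',y')=xy'-yx'.
$$
The sub-Riemannian distance $d$ is defined by the left-invariant orthonormal frame $X_1=\partial_x-\frac y2\partial_z$, $X_2=\partial_y+\frac x2\partial_z$. Popp's volume is $dx\,dy\,dz$. Geodesics are parametrized by arclength, and the cut time $\tcut$ of a geodesic is the supremum of the times up to which it minimizes length. The maps
\begin{equation}\label{O2}
(u,z)\mapsto(Qu,\ z\det Q),\qquad Q\in O(2),
\end{equation}
are isometric automorphisms. The dilation $(u,z)\mapsto(\lambda u,\lambda^2z)$ multiplies distances by $\lambda$ and volumes by $\lambda^4$.

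Define a function $a$ on $[0,1]$ by
\begin{equation}\label{a}
a(\rho(p))=\zeta(p),\qquad \rho(p)=\frac{\sin p}p,\quad \zeta(p)=\frac{2p-\sin2p}{8p^2},\quad p\in[0,\pi],
\end{equation}
and set $A_L(r)=L^2a(r/L)$ for $0\le r\le L$. We use the following classical facts, see \cite{ABB} and \cite[Sec.~8]{GS}.

\begin{itemize}
\item The sphere of radius $L$ centered at $\Id$ is $\{(u,z)\mid |u|\le L,\ |z|=A_L(|u|)\}$.
\item A point with $u\ne0$ is joined to $\Id$ by a unique minimizer.
\item A geodesic from $\Id$ either is a line, with infinite cut time, or has a finite cut time $L$, at which it reaches a point $(0,\pm L^2/(4\pi))$.
\end{itemize}

Differentiation of \eqref{a} gives, for $r/L=\rho(p)$,
\begin{equation}\label{der}
a'(r/L)=-\frac{\cos p}{2p},\qquad \frac{\partial A_L(r)}{\partial L}=\frac L{2p}>0 .
\end{equation}
Thus $a$ increases on $[0,\frac2\pi]$ from $\frac1{4\pi}$ to its maximum $\frac1{2\pi}$, and decreases on $[\frac2\pi,1]$ to $0$. Moreover,
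\begin{equation}\label{ball}
d(\Id,(u,z))\le L\iff |u|\le L\ \text{ and }\ |z|\le A_L(|u|),
\end{equation}
and the same equivalence holds with all three inequalities strict.

We will need the following values, rounded to four decimals:
\begin{equation}\label{tab}
\footnotesize
\begin{array}{c|ccccccccc}
p&0.5&0.6&0.75&0.88&1&1.25&2.25&2.45&2.6\\ \hline
\rho&.9589&.9411&.9089&.8758&.8415&.7592&.3458&.2603&.1983\\
\zeta&.0793&.0930&.1117&.1256&.1363&.1521&.1352&.1225&.1125
\end{array}
\end{equation}
The only numerical input to our proofs consists of finitely many values of elementary functions and of the function $a$. Values marked by the sign $\approx$ are given for orientation and are not used in proofs.

\subsection{Lattices and nil-manifolds}

A lattice $\Gamma\subset G$ is a discrete cocompact subgroup. It is well known (see, e.g., \cite{GW}) that $\Gamma$ projects onto a lattice $\Lambda\subset\R^2$ and meets the center in a subgroup $\{0\}\times\tau\Z$, $\tau>0$. Let $e_1,e_2$ be any basis of $\Lambda$, let $\sigma=|e_1\times e_2|$, and let $(e_i,c_i)\in\Gamma$. The commutator of these two elements is $(0,\pm\sigma)$, so
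$$
k=\sigma/\tau
$$
is a positive integer. It is the Euler number of the circle bundle $\Gamma\backslash G\to\R^2/\Lambda$. We have
\begin{equation}\label{Gamma}
\Gamma=\Big\{\Big(me_1+ne_2,\ mc_1+nc_2+\frac{mn\sigma}2+j\tau\Big)\ \Big|\ m,n,j\in\Z\Big\}.
\end{equation}
Every pair $(\Lambda,k)$ occurs. The numbers $c_1,c_2$ can be changed arbitrarily by conjugation, so this pair determines the nil-manifold $\Gamma\backslash G$ up to isometry. Its volume and distance are
$$
\vol(\Gamma\backslash G)=\sigma\tau,\qquad d'(\Gamma g_0,\Gamma g_1)=\min_{\gamma\in\Gamma}d(\gamma g_0,g_1).
$$
Any two points of $\Gamma\backslash G$ are joined by a minimizer. Hence the maximal cut time of the geodesics from a point $q$ is $\max d'(q,\cdot)$, and the maximal cut time of all geodesics is the diameter.

The integer subgroup $H$ corresponds to the standard basis of $\Lambda=\Z^2$, with $k=1$ and $c_1=c_2=0$. We denote $M=H\backslash G$, $q_0=H\Id$ and $\bar t=\max d'(q_0,\cdot)$.

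\section{Distance on a nil-manifold}\label{sec:dist}

Let $\|\cdot\|$ denote the distance to $0$ in $\R/\Z$.

\begin{definition}
A \emph{phase} is a function $\f:\Lambda\to\R/\Z$ of the form
$$
\f(me_1+ne_2)=\frac{kmn}2+\alpha m+\beta n+\kappa,\qquad \alpha,\beta,\kappa\in\R .
$$
\end{definition}

\begin{lemma}\label{lem:phase}
To any $g_0,g_1\in G$ there correspond a point $w\in\R^2$ and a phase $\f$ such that, for all $L>0$,
$$
d'(\Gamma g_0,\Gamma g_1)\le L\iff \exists\,v\in\Lambda:\ \ |w-v|\le L,\ \ \tau\|\f(v)\|\le A_L(|w-v|).
$$
The same equivalence holds with all three inequalities strict. Every pair $(w,\f)$ corresponds to some $g_0,g_1$.
\end{lemma}

\begin{proof}
Let $g_i=(u_i,z_i)$, $w=u_1-u_0$ and $\gamma=(v,c)\in\Gamma$. Then
\begin{equation}\label{diff}
(\gamma g_0)^{-1}g_1=\Big(w-v,\ z_1-z_0-\frac{u_0\times u_1}2-c-\frac{v\times(u_0+u_1)}2\Big).
\end{equation}
By \eqref{Gamma}, the last coordinate divided by $\tau$ runs, for fixed $v$, over a class $\f(v)\in\R/\Z$, and $\f$ is a phase. Now apply \eqref{ball}. The quantities $u_1-u_0$, $u_0+u_1$ and $z_1-z_0$ are independent, so $w,\alpha,\beta,\kappa$ take all values.
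\end{proof}

If $w\notin\Lambda$, each $v$ that realizes the distance and has $\|\f(v)\|<\frac12$ gives exactly one minimizer. The same is true for $w\in\Lambda$ and $v\ne w$.

\section{Maximal cut time from the identity coset}\label{sec:cut}

Consider the equation
\begin{equation}\label{L0}
A_L(1)+A_L(\sqrt2)=\frac12,\qquad L\ge\sqrt2 .
\end{equation}
Its left-hand side increases in $L$ and is at most $\frac1\pi$ for $L=\sqrt2$. For $L=\frac32$ it exceeds $\frac94(0.152+0.079)>\frac12$, by \eqref{tab}. So there is a unique root $L_0$, and $\sqrt2<L_0<\frac32$.

\begin{theorem}\label{th:cut}
We have $\bar t=L_0\approx1.4665$. This distance from $q_0$ is attained at exactly two points of $M$, the cosets of $(0,\pm A_{L_0}(1))$. Each of them is joined to $q_0$ by exactly eight minimizers.
\end{theorem}

\begin{proof}
Write $A=A_{L_0}$. The maps \eqref{O2} with $Q\Z^2=\Z^2$ preserve $H$. Using them and left translations by $H$, we may consider only points $g=(w,z)$ with $w=(x,y)\in[0,\frac12]^2$.

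For $|w-(m,n)|<L_0$ let $I_{mn}\subset\R/\Z$ be the open arc with center and radius
$$
c_{mn}=\frac{mn+my-nx}2,\qquad A_{mn}=A(|w-(m,n)|).
$$
By \eqref{ball} and \eqref{diff}, we have $d'(q_0,Hg)<L_0$ if and only if $z$ lies in one of these arcs.

\smallskip
1) Let $w\ne0$. We show that $I_{01}$, $I_{10}$, $I_{11}$ cover the circle. The gaps between the consecutive numbers $c_{01}\le c_{10}\le c_{11}\le c_{01}+1$ are $\frac{x+y}2$, $\frac{1-x}2$, $\frac{1-y}2$. So it suffices to prove that
\begin{equation}\label{three}
A_{01}+A_{10}>\frac{x+y}2,\qquad A_{10}+A_{11}>\frac{1-x}2,\qquad A_{11}+A_{01}>\frac{1-y}2 .
\end{equation}

The distances $r$ from $w$ to $(1,0)$ and $(0,1)$ lie in $[\frac12,\frac{\sqrt5}2]$. For such $r$ we have $r/\sqrt2\in[0.35,0.8]$, so $A(r)>2a(r/\sqrt2)>\frac14$ by \eqref{tab}. This gives the first inequality.

The second inequality reads $F(x,y)>\frac12$, where
$$
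F(x,y)=A\Big(\sqrt{(1-x)^2+y^2}\Big)+A\Big(\sqrt{(1-x)^2+(1-y)^2}\Big)+\frac x2 .
$$
If $r\ge\frac12$, then $r/L_0>\frac13>\rho(\frac{3\pi}4)$. The function $-\cos p/(2p)$ increases on $(0,\frac{3\pi}4]$, so $A'(r)\le L_0\frac{\sqrt2}{3\pi}<\frac14$. The $x$-derivatives of both square roots lie in $[-1,0]$. Hence $\partial F/\partial x>0$.

Next, $1/L_0>\frac2\pi$, so by \eqref{der} the function $A$ is decreasing and concave on $[1,\sqrt2]$. Therefore $F(0,y)$ is strictly concave in $y\in[0,1]$. By \eqref{L0} it equals $\frac12$ at both ends. Thus $F(x,y)>\frac12$ for $w\neq0$. The third inequality in \eqref{three} follows by exchanging $x$ and $y$.

\smallskip
2) Let $w=0$. There are nine arcs. The four points $(\pm1,0)$, $(0,\pm1)$ give the arc with center $0$ and radius $A(1)$. The four points $(\pm1,\pm1)$ give the arc with center $\frac12$ and radius $A(\sqrt2)$. The arc $I_{00}$ has center $0$ and radius $A(0)<\frac14<A(1)$. By \eqref{L0}, the uncovered points are exactly $z=\pm A(1)$. Each is an endpoint of eight arcs, so it is at distance $L_0$ from $q_0$ and is reached by eight minimizers.
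\end{proof}

It is shown in \cite[Sec.~10]{GS} that the projection to $M$ preserves the cut time of a geodesic from $\Id$ if this cut time is less than $\frac12$. The exact threshold is as follows. Let $r_c\in(\frac2\pi,1)$ be the root of $a(r)=\frac1{4\pi}$.

\begin{proposition}
A geodesic $g(\cdot)$ from $\Id$ and its projection to $M$ have equal cut times if and only if $\tcut(g(\cdot))\le1/r_c\approx1.0433$.
\end{proposition}

\begin{proof}
Cut times in $M$ are finite, so we may assume that $L=\tcut(g(\cdot))<\infty$. Projection cannot increase the cut time. Hence the two times agree if and only if $d'(q_0,Hg(L))=L$, where $g(L)=(0,\pm\frac{L^2}{4\pi})$.

If $L>1/r_c$, then $A_L(1)>\frac{L^2}{4\pi}$, and $v=(1,0)$ gives a shorter curve. If $L\le1/r_c$, then $L<\sqrt2$ by \eqref{tab}. So every $v\in\Z^2$ with $|v|<L$ has $|v|\in\{0,1\}$, and for such $v$ we have $\|\f(v)\|=\frac{L^2}{4\pi}\ge A_L(|v|)$. By Lemma~\ref{lem:phase} there is no shorter curve.
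\end{proof}

\section{Diameter of the nil-manifold $M$}\label{sec:diam}

In this section it is convenient to use squared distances. Put $f_L(\xi)=A_L(\sqrt\xi)$ for $0\le\xi\le L^2$, and consider the system
\begin{equation}\label{L1}
\begin{aligned}
E_1(L,s)&:=f_L\big(\tfrac12+s+s^2\big)+f_L\big(\tfrac12-s+s^2\big)=\tfrac34,\\
E_2(L,s)&:=f_L\big(\tfrac12+s+s^2\big)+f_L\big(\tfrac52-3s+s^2\big)=\tfrac12 .
\end{aligned}
\end{equation}

\begin{theorem}\label{th:diam}
System \eqref{L1} has a unique solution $(L_1,s_1)$ in the rectangle $[1.594,1.595]\times[0.009,0.012]$, and
$$
\diam M=L_1\approx1.5947 .
$$
The diameter is attained by a pair of points joined by exactly six minimizers, whose projections to $\R^2/\Z^2$ differ by $(\frac12+s_1,\frac12)$, $s_1\approx0.0103$.
\end{theorem}

The proof occupies the three subsections below.

\subsection{Solution of the system}

Let $L\in[1.594,1.595]$ and $f=f_L$. Put $\xi=L^2\rho(p)^2$ and
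$$
\chi=\frac1p-\cot p>0,\qquad \chi'=\frac1{\sin^2p}-\frac1{p^2},\qquad \nu=\frac{3-\chi^{-2}}2 .
$$
Then $d\xi/dp=-2\xi\chi$, and \eqref{der} gives
\begin{equation}\label{fder}
\begin{gathered}
f'=-\frac{\cot p}4,\qquad f''=-\frac1{8\xi\chi\sin^2p},\\
f'''=-\frac{\nu f''}\xi,\qquad f''''=\frac{f''}{\xi^2}\Big(\nu^2+\nu+\frac{\chi'}{2\chi^4}\Big).
\end{gathered}
\end{equation}
In particular, $f$ is concave on $[0,L^2]$. It increases for $\xi\le1$ and decreases for $\xi\ge1.04$.

Let $\xi\in[0.48,0.52]$. Then $2<p<2.05$, whence $0.95<\chi<1.01$, $0.78<\sin^2p<0.83$, $0<\chi'<1.05$ and $0<\nu<1.01$. So on this segment
\begin{equation}\label{fb}
0.114<f'<0.13,\qquad |f''|<0.36,\qquad |f'''|<0.8,\qquad |f''''|<4.5 .
\end{equation}
Also,
$$
\mu:=-2f''(\tfrac12)-4f'(\tfrac12)>\frac1{2\cdot1.01\cdot0.83}-0.52>0.07 .
$$

For $w=(x,y)$ introduce the coordinates $U=x+y-1$, $V=x-y$. Put $N=U^2+V^2$ and $c=\frac{1+N}2$. The squared distances $\xi_{mn}=|w-(m,n)|^2$ that we need are
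$$
\xi_{00}=c+U,\quad \xi_{11}=c-U,\quad \xi_{01}=c+V,\quad \xi_{10}=c-V,\quad \xi_{21}=c+2-2U-V .
$$
We write $f_{mn}=f(\xi_{mn})$, $f'_{mn}=f'(\xi_{mn})$ and
$$
S(U,V)=f_{00}+f_{11}+f_{01}+f_{10},\qquad T(U,V)=2f_{00}+2f_{10}+f_{01}+f_{21}.
$$

\begin{lemma}\label{lem:S}
If $U,V\ge0$ and $N\le0.0003$, then
$$
|\partial_US+\mu U|\le0.0012\,U,\qquad |\partial_VS+\mu V|\le0.0012\,V .
$$
\end{lemma}

\begin{proof}
We have $\partial_US=f'(c+U)-f'(c-U)+U\Sigma$, where $\Sigma=f'_{00}+f'_{11}+f'_{01}+f'_{10}$. All arguments lie in $[0.48,0.52]$. Taylor's formula and \eqref{fb} give
\begin{gather*}
|f'(c+U)-f'(c-U)-2Uf''(c)|\le1.5\,U^3,\qquad |\Sigma-4f'(c)|\le0.8\,N,\\
|2f''(c)+4f'(c)+\mu|\le(0.8+0.72)N .
\end{gather*}
The total error is at most $4NU\le0.0012\,U$. The second estimate follows since $S$ is symmetric.
\end{proof}

Both $E_1$ and $E_2$ increase in $L$, by \eqref{der}. The function $E_1=\frac12S(s,s)$ decreases in $s$ by Lemma~\ref{lem:S}, and both terms of $E_2$ increase in $s$. Evaluating the two terms at the corners of the rectangle, we get
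\begin{align*}
E_1(1.594,0.009)&<0.3759+0.3737<\tfrac34,& E_2(1.595,0.009)&<0.377+0.122<\tfrac12,\\
E_1(1.595,0.012)&>0.3765+0.3736>\tfrac34,& E_2(1.594,0.012)&>0.376+0.125>\tfrac12 .
\end{align*}
So $E_1-\frac34$ has opposite signs on the two sides $L=\mathrm{const}$, and $E_2-\frac12$ has opposite signs on the two sides $s=\mathrm{const}$. A solution exists by the Poincar\'e--Miranda theorem. It is unique, since $L$ increases with $s$ along $\{E_1=\frac34\}$ and decreases with $s$ along $\{E_2=\frac12\}$.

From now on $L=L_1$ and $s=s_1$. System \eqref{L1} gives
\begin{equation}\label{ST}
S(s,s)=\tfrac32,\qquad T(s,s)=2 .
\end{equation}

\subsection{Lower bound of the diameter}

Put $B=\frac12-f(\frac12+s+s^2)$. By \eqref{L1},
$$
f(\tfrac12-s+s^2)=\tfrac14+B,\qquad f(\tfrac52-3s+s^2)=B .
$$
By \eqref{fb} we have $0<\frac14-2B<0.26\,s$, so $0.123<B<0.125$. In Lemma~\ref{lem:phase} take
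$$
w=\Big(\frac12+s,\ \frac12\Big),\qquad \f(m,n)=\frac12+(2n-1)\Big(\frac m4-B\Big).
$$
The lattice points within distance $2$ of $w$ are the following:
$$
\begin{array}{c|c|c}
v&|w-v|^2&\|\f(v)\|\\ \hline
(0,0),\ (0,1)&1/2+s+s^2&1/2-B\\
(1,0),\ (1,1)&1/2-s+s^2&1/4+B\\
(2,0),\ (2,1)&5/2-3s+s^2&B\\ \hline
(1,-1),\ (1,2)&5/2-s+s^2&3B-1/4\\
(0,-1),\ (0,2)&5/2+s+s^2&1/2-3B\\
(-1,0),\ (-1,1)&5/2+3s+s^2&1/4-B
\end{array}
$$
For the first six points $\|\f(v)\|=f(|w-v|^2)$. For the other six $\|\f(v)\|>0.119$, whereas $f(|w-v|^2)\le f_{1.595}(2.488)<0.11$. Thus the corresponding points of $M$ are at distance exactly $L_1$ and are joined by six minimizers.

\subsection{Upper bound of the diameter}

Assume that two points of $M$ are at distance greater than $L_1$, and let $(w,\f)$ be the corresponding pair. The set of phases is invariant under all isometries of the plane that preserve $\Z^2$. So we may suppose that $\frac12\le y\le x\le1$, that is,
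\begin{equation}\label{dom}
0\le V\le U,\qquad U+V\le1 .
\end{equation}
In this triangle
$$
\xi_{11}\in[0,\tfrac12],\quad \xi_{10}\in[\tfrac14,1],\quad \xi_{01}\in[\tfrac12,\tfrac54],\quad \xi_{00}\in[\tfrac12,2],\quad \xi_{21}\in[1,\tfrac52].
$$
The following lower bounds hold for $f_{1.594}$, and hence for $f$:
\begin{equation}\label{ftab}
\begin{array}{c|ccccccc}
\xi&0&1/4&1/2&3/2&2&9/4&2.45\\ \hline
f(\xi)>&0.202&0.331&0.3747&0.38&0.30&0.236&0.136
\end{array}
\end{equation}
Between these points we bound $f$ from below by concavity.

\begin{lemma}\label{lem:nec}
At the point $w$ we have $S<\frac32$ and $T<2$.
\end{lemma}

\begin{proof}
Let $\psi_{mn}\in[-\frac12,\frac12]$ represent $\f(m,n)-\frac12$. By Lemma~\ref{lem:phase}, we have $|\psi_{mn}|<\frac12-f_{mn}$ at our five lattice points. The definition of a phase gives
\begin{equation}\label{rel}
\psi_{00}+\psi_{11}-\psi_{10}-\psi_{01}\in\tfrac12+\Z,\qquad \psi_{01}-2\psi_{11}+\psi_{21}\in\Z .
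\end{equation}
The first relation implies $\frac12<2-S$, as required.

We claim that $f_{01}+2f_{11}+f_{21}>1$. If $\xi_{11}\ge\frac14$, this sum exceeds $0.3747+2\cdot0.331$. Otherwise $\xi_{21}\le\frac94$ by the triangle inequality, and the sum exceeds $0.3747+2\cdot0.202+0.236$. This proves the claim.

Consequently the second expression in \eqref{rel} has modulus less than $1$, so it vanishes. Adding it to twice the first one, we see that $2\psi_{00}-2\psi_{10}-\psi_{01}+\psi_{21}$ is an odd integer. Hence $1<3-T$.
\end{proof}

Let $\Delta$ be the closed triangle in the $(U,V)$-plane with vertices $(0,0)$, $(s,s)$, $(1.4s,0)$. It lies in the disc $N\le2s^2<0.0003$.

\begin{lemma}\label{lem:in}
We have $S\ge\frac32$ on $\Delta$.
\end{lemma}

\begin{proof}
Move from $(s,s)$ to $(s,V)$ and then to $(U,V)$, and apply Lemma~\ref{lem:S} and \eqref{ST}. If $U\le s$, then $S$ does not decrease along this path. If $U>s$, then $U-s\le0.4(s-V)$ and $U+s\le2.4(s+V)$, so $U^2-s^2\le0.96(s^2-V^2)$. Therefore
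$$
S(U,V)-\frac32\ \ge\ \frac{s^2-V^2}2\big((\mu-0.0012)-0.96(\mu+0.0012)\big)\ \ge\ 0,
$$
because $\mu>0.07$.
\end{proof}

\begin{lemma}\label{lem:out}
We have $T\ge2$ at all points of triangle \eqref{dom} outside $\Delta$.
\end{lemma}

\begin{proof}
Put $\delta=\frac52-\xi_{21}=2U+V-\frac N2\in[0,\frac32]$. On \eqref{dom} this function increases in $U$ and in $V$, and $\delta\ge3V-V^2\ge2.5\,V$, $\delta\ge1.5\,U$.

\smallskip
1) We show that $T>2$ for $\delta\ge0.05$. If $\xi_{00}>\frac32$, then $x^2>\frac34$ and $y^2>\frac12$. So $\xi_{10},\xi_{01},\xi_{21}\in[\frac12,\frac32]$, and $T>2\cdot0.30+4\cdot0.3747>2$.

If $\xi_{00}\le\frac32$, then $f_{00},f_{01}>0.3747$. Since $\xi_{10}\ge\frac12-V$, concavity and \eqref{ftab} give $f_{10}\ge0.3747-0.175\,V$. Thus
$$
T\ge1.8735-0.14\,\delta+f(\tfrac52-\delta).
$$
The right-hand side is concave in $\delta$. It exceeds $2.002$ at $\delta=0.05$ and $2.03$ at $\delta=\frac32$, so it exceeds $2$ between these points.

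\smallskip
2) We show that $T$ increases in both variables in the region $\delta<0.05$. We have
\begin{align*}
\partial_UT&=2(1+U)f'_{00}+2Uf'_{10}+Uf'_{01}-(2-U)f'_{21},\\
\partial_VT&=2Vf'_{00}-2(1-V)f'_{10}+(1+V)f'_{01}-(1-V)f'_{21}.
\end{align*}
Here $U<0.034$ and $V<0.02$. So $\xi_{00},\xi_{10},\xi_{01}\in[0.48,0.54]$, where $0<f'<0.13$. For $\xi_{21}>2.45$ we have $p<0.5$, so $-f'_{21}>0.45$. Hence both derivatives are positive.

\smallskip
3) We show that $T\ge2$ on the side $J=\{(s+0.4\lambda,\ s-\lambda)\mid 0\le\lambda\le s\}$ of $\Delta$. On $J$ we have $U\le0.0168$, $V\le0.012$ and
\begin{multline*}
\frac{dT}{d\lambda}=(0.8+0.8U-2V)f'_{00}+(2+0.8U-2V)f'_{10}\\
-(1+V-0.4U)f'_{01}+(0.2+0.4U-V)f'_{21}.
\end{multline*}
By \eqref{fb} and concavity, $f'_{00}>0.114$ and $f'_{10}\ge f'_{01}>0.114$. Further, $\delta\ge2.8s-s^2>0.025$ on $J$. The parameter $p$ of $\xi_{21}$ thus satisfies
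$$
\frac{p^2}3\ge1-\rho(p)^2>1-\frac{2.475}{1.594^2}.
$$
So $p>0.278$ and $|f'_{21}|<\frac1{4p}<0.9$. It follows that
$$
\frac{dT}{d\lambda}>0.114\,(1.8-5V)-0.207\cdot0.9>0,
$$
and $T\ge T(s,s)=2$ on $J$.

\smallskip
Now take a point outside $\Delta$ with $\delta<0.05$. The segment from the origin to this point stays in the region $\delta<0.05$ and crosses $J$. By items 2) and 3), we have $T\ge2$ at this point.
\end{proof}

Lemmas~\ref{lem:in} and \ref{lem:out} together contradict Lemma~\ref{lem:nec}. So $\diam M\le L_1$, and Theorem~\ref{th:diam} is proved.

\begin{remark}
The diameter of the base torus $\R^2/\Z^2$ is attained only at the displacement $w=(\frac12,\frac12)$. The diameter of $M$ is never attained there. Indeed, the proof of Lemma~\ref{lem:nec} shows that distance $L_1$ requires $S\le\frac32$, whereas $S(0,0)>\frac32$ by Lemma~\ref{lem:S}.
\end{remark}

\section{Sharp lower bound of the diameter for all lattices}\label{sec:all}

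On $[0,\frac\pi2]$ the ratio $\zeta/\rho^2$ increases from $0$ to $\frac\pi8$. So we can define $p_*\in(0,\frac\pi2)$, $R_*$ and $C_*$ by
\begin{equation}\label{Cstar}
\zeta(p_*)=\frac{\sqrt3}{20}\,\rho(p_*)^2,\qquad R_*=\rho(p_*),\qquad C_*=\frac9{20}R_*^4\approx0.37984 .
\end{equation}
At $p=0.50215$ we have
$$
\rho>0.9585,\qquad \frac{\sqrt3}{20}\rho^2<0.079565<\zeta<0.079575<\frac1{4\pi}.
$$
Hence $p_*<0.50215$, and
\begin{equation}\label{star}
R_*>0.9585,\qquad a(R_*)<\frac1{4\pi},\qquad C_*>0.3798 .
\end{equation}

\begin{theorem}\label{th:all}
For every lattice $\Gamma\subset G$ we have
$$
\vol(\Gamma\backslash G)\le C_*\diam(\Gamma\backslash G)^4 .
$$
Equality holds if and only if $\Lambda$ is hexagonal and $k=15$.
\end{theorem}

Equivalently, every such nil-manifold of volume $1$ carries a geodesic with cut time at least $C_*^{-1/4}\approx1.2738$, and this constant is the best possible.

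In the next three lemmas we assume that
\begin{equation}\label{ass}
\diam(\Gamma\backslash G)=1,\qquad \sigma\tau\ge C_* .
\end{equation}
Since $\sigma=k\tau$, this implies
\begin{equation}\label{st}
\sigma>\sqrt{0.3798\,k},\qquad \tau>\sqrt{0.3798/k}.
\end{equation}
By Lemma~\ref{lem:phase}, for every $w\in\R^2$ and every phase $\f$ there is $v\in\Lambda$ with
\begin{equation}\label{cover}
|w-v|\le1,\qquad \tau\|\f(v)\|\le a(|w-v|).
\end{equation}
Applying a map \eqref{O2}, we choose the basis \eqref{basis}. Then $h^2\ge\frac{\sqrt3}2\sigma$. We call the set $\Z e_1+ne_2$ \emph{row $n$}. The phase
$$
\f_0(me_1+ne_2)=\frac12+\frac{kmn}2
$$
equals $\frac12$ on row $0$ and at $e_2$.

\begin{lemma}\label{lem:k3}
Under assumption \eqref{ass} we have $k\ge4$.
\end{lemma}

\begin{proof}
Let $k\le3$. Then $\tau>0.355>2\max a$, so no point with $\f(v)=\frac12$ satisfies \eqref{cover}. For $k=2$ we have $\f_0\equiv\frac12$, a contradiction.

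For $k=1,3$ take $\f=\f_0+\frac n4$. Then $\f=\frac12$ on row $0$, and $\|\f\|=\frac14$ on rows $\pm1$. Take $w=0$ if $b\ge\frac\ell4$, and $w=(\frac\ell2,0)$ otherwise. Rows $n$ with $|n|\ge2$ are at distance at least $2h>1$ from $w$. So the point $v$ in \eqref{cover} lies in row $\pm1$. As $h/\ell\ge\frac{\sqrt3}2$, we obtain
$$
|w-v|^2\ge h^2+\frac{\ell^2}{16}=\sigma\Big(\frac h\ell+\frac\ell{16h}\Big)\ge\frac{13}{8\sqrt3}\,\sigma>0.938\,\sigma .
$$
If $k=3$, then $\sigma>1.067$ and $|w-v|>1$. If $k=1$, then $\sigma=\tau>0.616$ and $|w-v|>0.76$, so $a(|w-v|)<0.153<\frac\tau4$ by \eqref{tab}. Both cases contradict \eqref{cover}.
\end{proof}

\begin{lemma}\label{lem:k9}
Under assumption \eqref{ass} we have $k\ge10$.
\end{lemma}

\begin{proof}
Let $4\le k\le9$. In the following table the bounds for $\sigma$ and $\tau/2$ come from \eqref{st}, the next two columns define $r_\pm$, and
$$
\Phi=\ell_+\Big(r_++\sqrt{1-\ell_+^2/4}\Big),\qquad \ell_+=\sqrt{r_+^2-r_-^2}.
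$$
$$
\begin{array}{c|cc|cc|c}
k&\sigma>&\tau/2>&r_-&r_+&\Phi<\\ \hline
4&1.232&0.154&0.345&0.760&1.16\\
5&1.378&0.137&0.345&0.842&1.36\\
6&1.509&0.1257&0.260&0.876&1.50\\
7&1.630&0.116&0.198&0.909&1.61\\
8,\ 9&1.743&0.102&0&0.942&1.72
\end{array}
$$
By \eqref{tab}, we have $a(r)<\frac\tau2$ for $r\le r_-$ and for $r\ge r_+$. Take $\f=\f_0$. A point $v$ of row $0$ can then satisfy \eqref{cover} only if $r_-<|w-v|<r_+$. Note that $h^2>\frac{\sqrt3}2\cdot1.232>1$. We test three points $w$.

\smallskip
1) Let $w=0$. Only row $0$ comes within distance $1$ of $w$, and $v\ne0$. Hence $\ell<r_+$ and $h>\sigma/r_+>1.6$.

2) Let $w=(0,r_-)$. Since $h-r_->1$, again $v$ lies in row $0$, and $v\neq0$. Hence $\ell<\ell_+$.

3) Let $w=(b+\frac\ell2,\ r_+)$. Row $0$ is at distance at least $r_+$, and all rows other than $0$ and $1$ are at distance greater than $1$. So $v$ lies in row $1$, and $\ell^2/4+(h-r_+)^2\le1$.

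\smallskip
Thus $\sigma\le\ell\big(r_++\sqrt{1-\ell^2/4}\big)$. This expression increases in $\ell\in[0,1]$, so $\sigma<\Phi$, contrary to the table.
\end{proof}

\begin{lemma}\label{lem:k15}
Under assumption \eqref{ass} we have $\sigma\tau=C_*$, the lattice $\Lambda$ is hexagonal, and $k=15$.
\end{lemma}

\begin{proof}
Let $o$, $R$, $\theta_i$ be as in Sec.~\ref{sec:ex}. By \eqref{selling} and \eqref{cover} we have $R\le1$. If $\ell\le1$, then
$$
\sigma=\ell h\le\ell\Big(R+\sqrt{R^2-\ell^2/4}\Big)\le1+\frac{\sqrt3}2<1.87 .
$$
But $\sigma>1.94$ by Lemma~\ref{lem:k9} and \eqref{st}. So $\ell>1$.

Now \eqref{cover} with $w=0$ and $\f=\f_0$ forces $v=0$, whence $\tau\le2a(0)=\frac1{2\pi}$. Therefore $k=\sigma\tau/\tau^2>4\pi^2\cdot0.3798>14$. Since $k$ is an integer, $k\ge15$, and
$$
\sigma\ge\sqrt{15\,C_*}=\frac{3\sqrt3}2R_*^2>2.38 .
$$
In view of \eqref{hex}, this gives $R\ge R_*$.

The side of the triangle $0,e_1,e_2$ opposite to $\theta_i$ has length at most $2R$, and the corresponding height is at most $R(1+\cos\theta_i)$. So $\sigma\le2(1+\cos\theta_i)$, and $\cot\theta_i\ge\cos\theta_i>0.19$. For any lattice point $v$ other than $0,e_1,e_2$, one of the numbers $m$, $n$, $m+n$ is not in $\{0,1\}$. Then \eqref{selling} gives $|v-o|^2>R_*^2+0.9>1$.

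Hence in \eqref{cover} with $w=o$ and $\f=\f_0$ the point $v$ is one of $0,e_1,e_2$. This means that $\tau\le2a(R)$. The function $r^2a(r)$ strictly decreases on $[R_*,1]$, because there $a<0.08$ and $a'<-0.6$ by \eqref{der}. Consequently,
$$
C_*\le\sigma\tau\le3\sqrt3\,R^2a(R)\le3\sqrt3\,R_*^2\,a(R_*)=C_* .
$$
So all these inequalities are equalities. Thus $R=R_*$, the lattice $\Lambda$ is hexagonal, $\tau=2a(R_*)=\frac{\sqrt3}{10}R_*^2$, and $k=\sigma/\tau=15$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
After a dilation the diameter equals $1$. Lemma~\ref{lem:k15} then gives the inequality and shows that equality is possible only in the stated case.

Conversely, let $\Lambda$ be hexagonal and $k=15$. Dilate so that $R=R_*$. Then $\tau=2a(R_*)$ and $\sigma\tau=C_*$. Every $w\in\R^2$ is within distance $R_*$ of some $v\in\Lambda$. By \eqref{star} and the monotonicity properties of $a$,
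$$
a(|w-v|)\ge\min\{a(0),a(R_*)\}=\frac\tau2\ge\tau\|\f(v)\|
$$
for every phase $\f$. By Lemma~\ref{lem:phase} the diameter is at most $1$, so equality holds.
\end{proof}

\begin{remark}
The number $15$ has a simple geometric source. The unit ball contains the vertical cylinder of radius $r_c$ and height $\frac1{2\pi}$ centered at $\Id$. For a regular hexagonal prism inscribed in this cylinder, the ratio of base area to height is $3\sqrt3\,\pi r_c^2\approx14.997$. For a fundamental prism of a lattice this ratio is the Euler number, and a very small change of the prism makes it equal to $15$.
\end{remark}

\section{Conclusion}

On a flat torus the maximal cut time does not depend on the initial point. On the Heisenberg nil-manifold $M$ it does: it equals $L_0\approx1.4665$ at the identity coset, and its largest value is $L_1\approx1.5947$. Among all lattice quotients of the 3D Heisenberg group with the same volume as $M$, the smallest diameter is $C_*^{-1/4}\approx1.2738$, and it occurs only for Euler number $15$.

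We have not described the whole cut locus of $M$. Also, Theorem~\ref{th:all} concerns the diameter, where both endpoints vary. If one endpoint is fixed at the identity coset, the phases in Lemma~\ref{lem:phase} are no longer arbitrary. The corresponding extremal problem, that of the thinnest lattice covering of $G$ by balls, is not solved here.

\end{document}
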